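\documentclass[reqno, a4paper, 11pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{setup}[theorem]{Setup}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Dc}{\mathcal D}
\newcommand{\WA}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{An Elementary Proof of Robust Superreplication\\ in a Fixed-Income Market}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
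We give a short proof of the robust superreplication theorem of Acciaio, Beiglb\"ock and Pammer, in its full generality. Superhedges are read off from the gradient of a quadratically penalized function of finitely many real variables, and an extremal model is obtained as a single weak limit of probabilities on $\R_+^3$. The proof needs no transport duality, no separation or minimax theorem, no measurable selection and no regularization of the payoff.

In a separate section we show that the same finite-dimensional lemma yields the duality for weak transport with non-convex costs, and with it the reduction of such costs to their convex hulls.

\medskip

\noindent\emph{keywords:} robust superreplication, fixed-income markets, quadratic penalization, weak transport
\end{abstract}

\section{Introduction}

A basic question of model-independent finance, going back to \cite{Ho98}, is whether the highest price that a calibrated model can assign to a derivative equals the lowest cost of a portfolio that dominates it in every scenario. \cite{ABP21} answered this question positively for a bond market without a deterministic bank account. A distinctive feature of their problem is that the payoff depends on an asset at one date, whereas the market reveals the law of that asset only at a later date. They dealt with this through the weak optimal transport of \cite{GRST17}, which leads to probability measures on a space of probability measures.

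The purpose of this note is to prove their theorem directly. Beyond calculus and basic integration theory, the argument uses only Prokhorov's theorem in $\R^3$ and the portmanteau theorem.

\subsection{The market and its models}

We write $p(t,T)$ for the time-$t$ price of the zero coupon bond maturing at $T$. Throughout, $\R_+=[0,\infty)$, the integral of $f$ against a measure $\mu$ is $\mu(f)$, and $b(\mu)$ is the mean of $\mu$.

\begin{setup}\label{setup}
Let $0<T_1<T_2<T_3$. In units of the $T_2$-bond, the relevant prices are
\[
X_1=\tfrac1{p(T_1,T_2)},\qquad Y_1=\tfrac{p(T_1,T_3)}{p(T_1,T_2)},\qquad Y_2=p(T_2,T_3).
\]
At time zero, options $\phi(X_1)$ and $\psi(Y_2)$ can be bought or sold for $\mu(\phi)$ and $\nu(\psi)$, where $\mu,\nu$ are given probabilities on $\R_+$ with finite means. At time $T_1$ one may take a position $\Delta$ in the $T_3$-bond, financed by $T_2$-bonds, and thereby gain $\Delta\cdot(Y_2-Y_1)$.
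\end{setup}

As in \cite{ABP21}, the pricing problem involves only these discounted quantities. A \emph{model} is a probability space with measure $\Q$, a filtration $(\F_1,\F_2)$ and nonnegative adapted random variables $X_1,Y_1,Y_2$ such that
\[
X_1\sim\mu,\qquad Y_2\sim\nu,\qquad \E^\Q[Y_2\mid\F_1]=Y_1.
\]
The martingale conditions at time zero add nothing, as one can take $\F_0$ trivial, $X_0=b(\mu)$ and $Y_0=b(\nu)$. The class $\mathcal Q(\mu,\nu)$ of models is nonempty: let $Y_1=Y_2$ be independent of $X_1$. The upper price bound of a discounted payoff $\hat\Phi(X_1,Y_1)$ is
\begin{equation}\label{eq:primal}
\hat P_F:=\sup_{\Q\in\mathcal Q(\mu,\nu)}\E^\Q[\hat\Phi(X_1,Y_1)].
\end{equation}

\subsection{The superreplication theorem}

We denote the values of $(X_1,Y_1,Y_2)$ by $(x,y,z)$, and write $\Cc_r$ for the set of continuous $f\colon\R_+\to\R$ such that $f(t)/(1+t^r)$ is bounded. The identity \eqref{eq:main} below is \citet[Theorem~1.3]{ABP21}.\footnote{We follow the numbering of the revised version. In the first arXiv version this is Theorem~1.2.}

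\begin{theorem}\label{thm:main}
Let $r\ge1$ and let $\mu,\nu$ have finite $r$-th moments. Let $\hat\Phi\colon\R_+^2\to[-\infty,\infty)$ be upper semicontinuous, with $\hat\Phi(x,y)\le K(1+x^r+y^r)$ for some $K\ge0$. Then
\begin{equation}\label{eq:main}
\hat P_F=\inf\big\{\mu(\phi)+\nu(\psi):\ \hat\Phi(x,y)\le\phi(x)+\psi(z)+\Delta(y)(z-y)\ \ \forall x,y,z\ge0\big\},
\end{equation}
where $\phi,\psi\in\Cc_r$ and $\Delta\colon\R_+\to\R$ is arbitrary. The supremum in \eqref{eq:primal} is attained. The infimum does not change if $\Delta$ may depend on $(x,y)$, nor if $\psi$ is required to be convex and $-\Delta$ to be its right derivative $\psi'_+$.
\end{theorem}

The proof rests on a sequence of zero-cost portfolios whose payoffs are \emph{bounded from below}, and which is rich enough that a probability giving each of them nonpositive expectation is a model. We penalize the positive expectations of the first $n$ portfolios quadratically. The first order condition then says that holding each portfolio in proportion to its mispricing produces a superhedge. As $n\to\infty$, all inequalities pass to the limit by semicontinuity. For this reason upper semicontinuous payoffs and the case $r=1$ take no extra work, and no uniform integrability has to be checked.

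For comparison, the proof of \cite{ABP21} lifts \eqref{eq:primal} to measures on $\R\times\Pc_r(\R)$ and applies the weak transport duality of \citet[Theorem~3.1]{BBP19}. That result depends on compactness in spaces of measures on measures, on Fenchel duality for signed measures, and on analytically measurable selection. A Lipschitz approximation of the cost is then used to make $\phi$ continuous. The more recent duality of \citet[Theorem~2.5]{BPRS25} builds on the same Fenchel argument. Related superhedging results have been derived from Kantorovich duality and a minimax theorem \citep{BHP13,Za15}, from Hahn--Banach separation \citep{ABPS16}, and from representation theorems for increasing convex functionals \citep{BCKT17,CKT17}. None of these tools is used here.

The closest precedent for our method is \cite{KMS15}, who use the quadratic penalty of \cite{Co43} to prove duality for capacity constrained transport. They penalize the $L^2$-errors of the marginal densities, and the idea of taking the rescaled errors as dual variables is borrowed from them. Relaxing transport constraints to finitely many moment conditions, one of them coercive, is the approach of \cite{ACEL21} and \cite{DNP26}. The latter obtain duality for the relaxed problem from the Fenchel--Rockafellar theorem, under a full-support condition. Our Lemma~\ref{lem:penalty} is a form of the classical asymptotic duality of linear programming, cf.\ \cite{Du56}, and we claim no novelty for its statement. The convexification of a hedge in \eqref{eq:chi} comes from the proof of \citet[Proposition~3.11]{ABP21}. Both are proved in full below. Our contribution is the one-sided formulation which reduces Theorem~\ref{thm:main} to these elementary steps.

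\subsection{Weak transport with non-convex costs}

A second result of \citet[Theorem~3.9]{ABP21} says that a weak transport problem with continuous cost and atomless first marginal keeps its value when the cost is replaced by its convex hull in the measure argument. This is not needed for Theorem~\ref{thm:main}, but it follows quickly from the same lemma, and we include a proof in Theorem~\ref{thm:convexify}.

\subsection{Organisation of the paper}

Section~\ref{sec:robust} contains the entire proof of Theorem~\ref{thm:main}. Section~\ref{sec:wot} treats weak transport, and uses from Section~\ref{sec:robust} only Lemma~\ref{lem:penalty} and the portmanteau inequality.

\section{Robust pricing problem}\label{sec:robust}

We use the portmanteau theorem in the following form: if $P_n\to P$ weakly on a metric space, and $G$ is upper semicontinuous and bounded from above (the value $-\infty$ being allowed), then
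\begin{equation}\label{eq:port}
\limsup_n P_n(G)\le P(G).
\end{equation}

\subsection{On penalization}

\begin{lemma}\label{lem:penalty}
Let $S$ be a set, let $F\colon S\to[-\infty,0]$, and let each of $g_1,g_2,\ldots\colon S\to\R$ be bounded from below. Suppose that $a\in\R$ satisfies
\begin{equation}\label{eq:hyp}
\sup_S\Big(F-\sum_{j=1}^n\lambda_jg_j\Big)\ge a\qquad\text{for all }n\in\N\text{ and }\lambda_1,\dots,\lambda_n\ge0.
\end{equation}
Then there are finitely supported probabilities $P_n$ on $S$ with
\[
\liminf_n P_n(F)\ge a\qquad\text{and}\qquad\limsup_n P_n(g_j)\le0\quad\text{for every }j.
\]
\end{lemma}

\begin{proof}
Discard the points where $F=-\infty$; by \eqref{eq:hyp} some points remain. Fix $n$, let $M\subseteq\R^{n+1}$ be the closed convex hull of the vectors $(F(s),g_1(s),\dots,g_n(s))$, $s\in S$, and consider the $C^1$-function
\[
J(u):=u_0-n\sum_{j=1}^n(u_j^+)^2.
\]
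On $M$ we have $u_0\le0$ and $u_j\ge\inf g_j$. Hence the superlevel sets of $J$ in $M$ are compact, and $J$ has a maximizer $u$ in $M$. Its gradient there is $(1,-\lambda_1,\dots,-\lambda_n)$ with $\lambda_j:=2nu_j^+$. Since $M$ is convex, $\nabla J(u)\cdot v\le\nabla J(u)\cdot u$ for all $v\in M$. In particular, for all $s\in S$,
\[
F(s)-\sum_{j=1}^n\lambda_jg_j(s)\le u_0-2n\sum_{j=1}^n(u_j^+)^2\le J(u).
\]
Thus $J(u)\ge a$ by \eqref{eq:hyp}. Approximating $u$ by a finite convex combination, we find $P_n$ with
\[
P_n(F)-n\sum_{j=1}^n\big(P_n(g_j)^+\big)^2\ge a-\tfrac1n.
\]
So $P_n(F)\ge a-1/n$ and, as $F\le0$, also $(P_n(g_j)^+)^2\le(1-a)/n$ for $n\ge j$.
\end{proof}

\subsection{Proof of the superreplication theorem}

A \emph{portfolio} is a triple $(\phi,\psi,\Delta)$ with $\phi,\psi\in\Cc_r$ and $\Delta\colon\R_+^2\to\R$. Its \emph{payoff} is $\phi(x)+\psi(z)+\Delta(x,y)(z-y)$ and its \emph{cost} is $\mu(\phi)+\nu(\psi)$. It is a \emph{superhedge} if its payoff dominates $\hat\Phi(x,y)$ on $\R_+^3$. Let $D$ be the infimum of the costs of those superhedges for which $\psi$ is convex and $\Delta(x,y)=-\psi'_+(y)$.

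\begin{proof}[Proof of Theorem~\ref{thm:main}]
The case $\hat\Phi\equiv-\infty$ is trivial, so we exclude it. All assertions follow once we show that every superhedge costs at least $\hat P_F$, and that some model satisfies $\E^\Q[\hat\Phi(X_1,Y_1)]\ge D$.

\medskip\noindent\emph{Step 1: Superhedges.}
Given a superhedge $(\phi,\psi,\Delta)$, put
\begin{equation}\label{eq:chi}
\chi(z):=\sup_{x,y\ge0}\big\{\hat\Phi(x,y)-\phi(x)-\Delta(x,y)(z-y)\big\}\le\psi(z).
\end{equation}
As a finite-valued supremum of affine functions on $\R_+$, $\chi$ is convex and continuous. It lies between an affine function and $\psi$, so $\chi\in\Cc_r$. Moreover $\hat\Phi(x,y)\le\phi(x)+\chi(y)$. In any model, Jensen's inequality therefore gives
\[
\E^\Q[\hat\Phi(X_1,Y_1)]\le\mu(\phi)+\E^\Q[\chi(Y_1)]\le\mu(\phi)+\nu(\chi)\le\mu(\phi)+\nu(\psi).
\]
So every superhedge costs at least $\hat P_F$.

If $\Delta$ is bounded from above, the slopes in \eqref{eq:chi} are bounded from below, and $\chi'_+$ is finite even at $0$. Since $\chi(y)\le\chi(z)-\chi'_+(y)(z-y)$, the triple $(\phi,\chi,-\chi'_+)$ is then a superhedge. Hence
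\begin{equation}\label{eq:atleastD}
\text{every superhedge with $\Delta$ bounded from above costs at least $D$.}
\end{equation}

\noindent\emph{Step 2: Test portfolios.}
By convexity of $t\mapsto t^r$ (with $y^0:=1$),
\[
H(x,y,z):=K\big(1+x^r+z^r-ry^{r-1}(z-y)\big)\ge K(1+x^r+y^r)\ge\hat\Phi(x,y).
\]
Thus $H$ is the payoff of a superhedge with $\Delta\le0$. Call its cost $c$, so that $D\le c<\infty$. If $D=-\infty$, any model will do, so let $D$ be finite. The function $F:=\hat\Phi-H$ is nonpositive and upper semicontinuous on $S:=\R_+^3$.

For $d=1,2$, fix a countable uniformly dense subset $\Dc_d$ of the nonnegative continuous functions with compact support on $\R_+^d$. A finite signed measure $\sigma$ on $\R_+^d$ with $\sigma(f)\le0$ for all $f\in\Dc_d$ is nonpositive. Set
\[
g_1:=x+y+z-b(\mu)-2b(\nu)=\big(x-b(\mu)\big)+2\big(z-b(\nu)\big)-(z-y),
\]
and let $g_2,g_3,\dots$ enumerate the functions
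\begin{equation}\label{eq:tests}
f(x)-\mu(f),\qquad f(z)-\nu(f),\qquad h(x,y)(z-y)\qquad(f\in\Dc_1,\ h\in\Dc_2).
\end{equation}
Each $g_j$ is the payoff of a portfolio with zero cost and bounded $\Delta$. Each is continuous and bounded from below; for the last family, note that $h(x,y)(z-y)\ge-h(x,y)y$.

For $\lambda_1,\dots,\lambda_n\ge0$, the number $m:=\sup_S(F-\sum_j\lambda_jg_j)$ is finite, and $m+H+\sum_j\lambda_jg_j$ is the payoff of a superhedge with cost $m+c$ and $\Delta$ bounded from above. By \eqref{eq:atleastD}, $m\ge D-c$. So Lemma~\ref{lem:penalty} applies with $a=D-c$ and provides a sequence $(P_n)$.

\medskip\noindent\emph{Step 3: The extremal model.}
As $\sup_nP_n(g_1)<\infty$, the sequence $(P_n)$ is tight, and a subsequence converges weakly to a probability $\Q$ on $\R_+^3$. Applying \eqref{eq:port} to $F$ and to $-g_j$ gives
\[
\Q(F)\ge D-c\qquad\text{and}\qquad\Q(g_j)\le0\quad\text{for all }j.
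\]
Let $X_1,Y_1,Y_2$ be the coordinates, $\F_1:=\sigma(X_1,Y_1)$, and $\F_2$ the Borel $\sigma$-algebra. By the first two families in \eqref{eq:tests}, the laws of $X_1$ and $Y_2$ are at most $\mu$ and $\nu$; being probabilities, they equal $\mu$ and $\nu$. Now $\Q(g_1)\le0$ reads $\E^\Q[Y_1]\le\E^\Q[Y_2]<\infty$. Hence
\[
A\mapsto\E^\Q[1_A(X_1,Y_1)(Y_2-Y_1)]
\]
is a finite signed measure on $\R_+^2$ with nonnegative total mass. By the third family in \eqref{eq:tests} it is nonpositive, so it vanishes. This means $\E^\Q[Y_2\mid\F_1]=Y_1$, and $\Q$ is a model.

Finally, $Y_1\in L^r$ by Jensen's inequality, so $Y_1^{r-1}(Y_2-Y_1)$ is integrable by H\"older's inequality and has mean zero. Therefore $\Q(H)=c$ and
\[
\E^\Q[\hat\Phi(X_1,Y_1)]=\Q(F)+\Q(H)\ge D.\qedhere
\]
\end{proof}

\begin{remark}
A footnote to \citet[Theorem~1.3]{ABP21} adds that $\Delta$ can be taken increasing. With the sign convention of \eqref{eq:main} this has to be read as a statement about $-\Delta$, and in that form it is contained in Theorem~\ref{thm:main}. Indeed, for $r=2$ and $\hat\Phi(x,y)=y^2$, setting $x=z=0$ in \eqref{eq:main} gives $y^2+\Delta(y)y\le\phi(0)+\psi(0)$ for all $y\ge0$, which no increasing $\Delta$ satisfies.
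\end{remark}

\section{Weak Optimal Transport problem}\label{sec:wot}

We now apply Lemma~\ref{lem:penalty} on a different state space. Transport problems are stated as minimization problems, so the signs are reversed.

\subsection{Notation and setting}

Let $r\ge1$, and let $\X,\Y$ be Polish spaces with compatible metrics and base points $x_0,y_0$. Put $\rho_\X:=d_\X(\cdot,x_0)^r$. We write $\Cc_r(\X)$ for the continuous functions $f$ such that $f/(1+\rho_\X)$ is bounded, and $\Pc_r(\X)$ for the probabilities that integrate $\rho_\X$, with the Wasserstein distance $\WA_r$. The same notation is used for $\Y$. We need three textbook facts.

\begin{enumerate}[label=(\alph*)]
\item\label{it:W} The space $\Pc_r(\Y)$ is Polish. Convergence $p_n\to p$ in $\WA_r$ is equivalent to weak convergence together with $\limsup_n p_n(\rho_\Y)\le p(\rho_\Y)$, and also to $p_n(\psi)\to p(\psi)$ for all $\psi\in\Cc_r(\Y)$; see \citet[Chapter~6]{Vi09}. By Prokhorov's theorem, $A\subseteq\Pc_r(\Y)$ is thus relatively compact if and only if the measures $(1+\rho_\Y)\,p$, $p\in A$, are uniformly tight.
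\item\label{it:det} On every Polish space, some countable family of bounded continuous functions determines weak convergence of probabilities.
\item\label{it:push} An atomless probability on a Polish space can be pushed forward by a Borel map to any given probability on any Polish space; see \citet[Theorem~17.41]{Ke95} and \citet[Lemma~3.22]{Ka02}.
\end{enumerate}

Fix $\mu\in\Pc_r(\X)$ and $\nu\in\Pc_r(\Y)$. Let $\Pi(\mu,\nu)$ be the set of their couplings, and $(\pi_x)_x$ the disintegration of a coupling $\pi$ with respect to $\mu$. For a probability $P$ on $S:=\X\times\Pc_r(\Y)$, put $I(P):=\int p\,P(dx,dp)$. Following \cite{BBP19}, we denote by $\Lambda(\mu,\nu)$ the set of those $P$ which have first marginal $\mu$ and satisfy $I(P)=\nu$. It contains $\mu\otimes\delta_\nu$. For a constant $K\ge0$, let
\[
H(x,p):=K\big(1+\rho_\X(x)+p(\rho_\Y)\big),\qquad c:=K\big(1+\mu(\rho_\X)+\nu(\rho_\Y)\big),
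\]
so that $P(H)=c$ for all $P\in\Lambda(\mu,\nu)$. The dual value of a cost $C\colon S\to(-\infty,\infty]$ is
\[
D(C):=\sup\big\{\mu(\phi)+\nu(\psi):\ \phi\in\Cc_r(\X),\ \psi\in\Cc_r(\Y),\ \phi(x)+p(\psi)\le C(x,p)\text{ on }S\big\}.
\]

\subsection{Duality and convexification}

We first recover the duality in terms of pairs of functions from \citet[Theorem~3.5]{ABP21}.

\begin{theorem}[Duality]\label{thm:duality}
Let $C\colon S\to(-\infty,\infty]$ be lower semicontinuous, with $C\ge-H$ for some $K$. Then
\[
\min_{P\in\Lambda(\mu,\nu)}P(C)=D(C).
\]
\end{theorem}

\begin{proof}
Integrating the dual constraint gives $P(C)\ge D(C)$ on $\Lambda(\mu,\nu)$, and clearly $D(C)\ge-c$. So we may assume that $D(C)$ is finite; in particular $C\not\equiv\infty$. Put $F:=-C-H$ and $g_1:=p(\rho_\Y)-\nu(\rho_\Y)$. Let $g_2,g_3,\dots$ enumerate the functions $\pm(f(x)-\mu(f))$ and $\pm(p(h)-\nu(h))$, where $f$ and $h$ run through families as in \ref{it:det} on $\X$ and $\Y$.

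Let $\lambda_1,\dots,\lambda_n\ge0$ and $m:=\sup_S(F-\sum_j\lambda_jg_j)\in\R$. Then $-m-H-\sum_j\lambda_jg_j$ is a minorant of $C$ of the form $\phi(x)+p(\psi)$, with $\mu(\phi)+\nu(\psi)=-m-c$. So \eqref{eq:hyp} holds with $a=-D(C)-c$, and Lemma~\ref{lem:penalty} provides a sequence $(P_n)$. The first marginals of $P_n$ converge weakly to $\mu$, and $I(P_n)\to\nu$ in $\WA_r$ by \ref{it:W}.

Tightness follows by a standard argument, cf.\ \citet[Lemma~2.4]{BBP19}. By \ref{it:W} there are compact sets $L_k\subseteq\Y$ such that $w_k:=(1+\rho_\Y)1_{\Y\setminus L_k}$ satisfies $I(P_n)(w_k)\le4^{-k}$ for all $n$. Again by \ref{it:W}, the sets
\[
A_\ell:=\{p\in\Pc_r(\Y):\ p(w_k)\le2^{-k}\text{ for all }k>\ell\}
\]
are relatively compact, and Markov's inequality gives $P_n(\X\times A_\ell)\ge1-2^{-\ell}$. Thus both marginals of $P_n$ are tight, and a subsequence of $(P_n)$ converges weakly to some $P$. Testing with $f(x)$ and $p(h)$ for bounded continuous $f,h$ shows $P\in\Lambda(\mu,\nu)$. By \eqref{eq:port} we have $P(F)\ge a$, that is, $P(C)\le D(C)$.
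\end{proof}

Denote by $C^{**}(x,\cdot)$ the largest lower semicontinuous convex minorant of $C(x,\cdot)$ on $\Pc_r(\Y)$.

\begin{theorem}[Convexification]\label{thm:convexify}
Let $\mu$ be atomless, and let $C$ be continuous with $|C|\le H$ for some $K$. Then\footnote{The proof uses only pointwise bounds on $C^{**}$. Its integral may therefore be read as an inner or as an outer integral, and no question of measurability arises.}
\[
\inf_{\pi\in\Pi(\mu,\nu)}\int C(x,\pi_x)\,\mu(dx)=\inf_{\pi\in\Pi(\mu,\nu)}\int C^{**}(x,\pi_x)\,\mu(dx)=D(C).
\]
\end{theorem}

\begin{proof}
If $(\phi,\psi)$ is admissible for $D(C)$, then $p\mapsto\phi(x)+p(\psi)$ is a continuous affine minorant of $C(x,\cdot)$. Hence
\[
C(x,\pi_x)\ge C^{**}(x,\pi_x)\ge\phi(x)+\pi_x(\psi),
\]
and integration gives `$\ge$' in place of both equalities. It remains to bound the first infimum by $D(C)$. For this we use the usual approximation of plans by maps, cf.\ \cite{Pr07} and \citet[Proposition~3.2]{ABP21}.

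Let $P$ be a minimizer in Theorem~\ref{thm:duality}. Given $n$, partition $\X$ into countably many Borel sets $B_i$ of diameter at most $1/n$. Applying \ref{it:push} on each $B_i$ of positive mass, we obtain a Borel map $T_n\colon\X\to\Pc_r(\Y)$ which sends $\mu|_{B_i}$ to $P(B_i\times\cdot)$ for every $i$. The law $P^n$ of $(x,T_n(x))$ under $\mu$ agrees with $P$ on all Borel sets of the form $B_i\times A$. Therefore $P^n\in\Lambda(\mu,\nu)$, and $\pi^n(dx,dy):=\mu(dx)\,T_n(x)(dy)$ belongs to $\Pi(\mu,\nu)$.

If $G$ is bounded and $1$-Lipschitz on $S$, freezing $x$ at one point of each $B_i$ shows that $|P^n(G)-P(G)|\le2/n$. So $P^n\to P$ weakly. Since $P^n(H)=P(H)$, applying \eqref{eq:port} to $C-H$ yields
\[
\limsup_n\int C(x,\pi^n_x)\,\mu(dx)=\limsup_nP^n(C)\le P(C)=D(C).\qedhere
\]
\end{proof}

\end{document}
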